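\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the identification and estimation of a non-Gaussian autoregression from a binary sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence records whether a hidden stationary autoregression exceeds one fixed threshold. Both the threshold and the noise distribution are unknown. We assume that the noise has all moments and a density of bounded variation, and we impose a nondegeneracy condition that holds whenever this density is positive. For every nonzero first-order coefficient, and for almost every coefficient vector of higher order, we prove that the law of the binary sequence determines the coefficients, the standardized threshold and all moments of the standardized noise, among such autoregressions of at most the same order. If the noise has an exponential moment, one bit per observation thus determines the law of the hidden process up to location and scale. Over compact classes with exponential tails and nonresonant coefficients, the coefficients can be estimated at rate $n^{-1/2+o(1)}$. The parametric rate is unattainable in general. In the first-order model, with the correlation ranging over an interval $[a_1,a_2]\subset(0,1)$ where $a_1\le 0.01$, the minimax rate is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$.
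\end{abstract}

\noindent{\bf Key Words: Appell polynomials; autoregression; binary data; identifiability; minimax rate; semiparametric model; thresholding}

\section{Introduction}

Many time series are recorded only as yes or no: a patient has symptoms, a price rises, a signal is positive. A standard model for such data is
\begin{equation}\label{eq:threshold}
A_i=\one\{X_i>\tau\},\qquad i=1,\ldots,n,
\end{equation}
where $(X_i)$ is a hidden continuous sequence whose correlations are of interest. \citet{WF} asked whether these correlations can be estimated from a single binary sequence. For compound symmetry they proved that they cannot, even when all distributions in the model are known, and that a third level restores estimability. They left larger classes of models open. Their positive result inverts the distribution function of the noise, so it requires that function to be known.

The same requirement runs through the literature on thresholded time series. For a Gaussian sequence the arcsine law converts binary correlations into hidden ones \citep{VM}, and this gives $\sqrt n$-consistent estimates of autoregressive coefficients \citep{Kedem}. See \citet{CC} for recent Gaussian results with a fixed threshold. Without normality the conversion is wrong, and a $2\times2$ table yields only wide bounds on the hidden correlation \citep{GMF}. The remedies we know of all change the experiment. One can randomize the thresholds \citep{DMR} or drive the system with designed inputs \citep{WYZ}. Nonparametric identification results for continuous hidden states, such as that of \citet{HS}, assume injective observation operators, which a binary observation cannot supply.

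We keep the experiment \eqref{eq:threshold} as it is, and take the hidden sequence to be an autoregression with an unknown noise distribution. Our question is
\begin{center}
\emph{How much of the hidden process can be learned from one bit per observation,\\ when nothing parametric is assumed about its distribution?}
\end{center}
Under the conditions of Section \ref{sec:model}, everything can be learned except location and scale, which thresholding always destroys. For all first-order models and almost all higher-order ones, the binary law determines the correlations, the threshold and every moment of the noise. It therefore determines the noise density when that density has an exponential moment (Theorem \ref{thm:id}). On compact classes of such models the correlations can be estimated almost at the parametric rate (Theorem \ref{thm:upper}). In the first-order model the loss is a factor $\exp\{\Theta(\sqrt{\log n})\}$, and no estimator avoids it once the parameter interval includes small correlations (Theorem \ref{thm:lower}). We are not aware of earlier results of either kind for a single fixed threshold.

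Section \ref{sec:main} states the results. Section \ref{sec:examples} gives examples that show the role of the assumptions, and Section \ref{sec:discussion} lists what remains open. The proofs are in Section \ref{sec:proofs} and the appendix.

\section{On the identification and estimation of correlation}\label{sec:main}

\subsection{Model formulation}\label{sec:model}

Let $p\ge1$, and let $(X_i)_{i\in\mathbb Z}$ be the stationary solution of
\begin{equation}\label{eq:model}
X_i=\phi_1X_{i-1}+\cdots+\phi_pX_{i-p}+Y_i,\qquad \E(X_i)=0,\quad \mathrm{var}(X_i)=1,
\end{equation}
where the $Y_i$ are i.i.d.\ with density $g$. By the \emph{roots} $\lambda_1,\ldots,\lambda_p$ we mean the zeros, with multiplicity, of $z^p-\phi_1z^{p-1}-\cdots-\phi_p$. We always assume $0<|\lambda_j|<1$. Then $X_i=\sum_{j\ge0}b_jY_{i-j}$ with $b_0=1$, and $\phi=(\phi_1,\ldots,\phi_p)$ determines all correlations. For $p=1$ we write $a^*=\phi_1$, so that $\mathrm{cov}(X_i,X_j)=(a^*)^{|i-j|}$.

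We observe \eqref{eq:threshold}, and $(\phi,g,\tau)$ is unknown. Let $f$ be the density of $X_0$. A \emph{pattern} is a value $w\in\{0,1\}^p$ of $(A_{1-p},\ldots,A_0)$, and $\one_w$ is its indicator. Let $\Lambda_k$ be the set of products of $k$ roots, with repetitions allowed, and let $\Lambda_0=\{1\}$. We use the following conditions.
\begin{itemize}
\item[(\textbf{A})] The density $g$ has bounded variation on $\mathbb R$, and all its moments are finite.
\item[(\textbf{B})] $f(\tau)>0$, and every pattern has positive probability.
\item[(\textbf{C})] No root belongs to $\bigcup_{k\ge2}\Lambda_k$.
\item[(\textbf{D})] The sets $\Lambda_1,\Lambda_2,\ldots$ are disjoint, and $\sum_jb_j^k\ne0$ for every $k\ge3$.
\end{itemize}
Under Condition \textbf{A} the density $f$ is smooth, as shown in Appendix \ref{app:prop}, so $f(\tau)$ is well defined. Condition \textbf{B} holds for every $\tau$ when $g>0$ almost everywhere. Normal, logistic, Laplace and Gumbel noise satisfy both conditions, as do their finite mixtures.

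Condition \textbf{C} says that the roots are \emph{nonresonant}, and it follows from \textbf{D}. For $p=1$, Condition \textbf{D} always holds. For $p\ge2$ it holds for Lebesgue-almost every $\phi$. Indeed, each of the countably many forbidden relations among the roots forces a nonzero symmetric polynomial in the roots to vanish. Also, $\sum_jb_j^k$ is real-analytic on the connected region $\{\phi:\max_j|\lambda_j|<1\}$ and equals $1$ at $\phi=0$.

\subsection{Analysis of distant observations}

Our arguments use the way in which an observation in the distant future depends on the present. Define the Appell polynomials $Q_k$ of $X_0$ by the formal series
\[
\sum_{k\ge0}Q_k(x)z^k=\frac{e^{zx}}{\E e^{zX_0}}.
\]
Put $h_0(x)=\one\{x>\tau\}$ and $h_m(x)=(x-\tau)_+^m/m!$, and let $H_m(s)=\E h_m(X_0+s)$. Then
\begin{equation}\label{eq:H}
H_{m+1}'=H_m,\qquad H_m^{(m+1)}(0)=f(\tau).
\end{equation}
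Let $\mathcal F_i=\sigma(Y_j:j\le i)$, and let $S$ be the shift of sequences, $Sc(t)=c(t+1)$. For multi-indices $\alpha\in\{0,1,\ldots\}^p$, define
\[
\chi_k(z)=\prod_{|\alpha|=k}(z-\lambda_1^{\alpha_1}\cdots\lambda_p^{\alpha_p}).
\]

\begin{proposition}\label{prop:expansion}
Assume Condition \textbf{A}, allowing $X_0$ to have any mean and variance. Let $\psi$ be $\mathcal F_0$-measurable with $|\psi|\le1$.
\begin{itemize}
\item[(i)] The sequence $t\mapsto\E[\psi Q_k(X_t)]$, $t\ge0$, is annihilated by $\chi_k(S)$.
\item[(ii)] There are $C<\infty$ and $r<1$ such that, for all $K\ge m\ge0$ and $t\ge p(K+2)$,
\[
\Big|\E[\psi h_m(X_t)]-\sum_{k=0}^KH_m^{(k)}(0)\,\E[\psi Q_k(X_t)]\Big|\le e^{C(K+1)^2}\,\E|Y_0-\E Y_0|^{K+1}\,r^{(K+1)t}.
\]
The constants are uniform when $\phi$ lies in a compact set and the variation of $g$ is bounded.
\end{itemize}
\end{proposition}

Expansions of this type are classical in the limit theory of linear processes \citep{Surgailis,AT,HH}. We need an explicit remainder, so a proof is given in the appendix.

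\subsection{Identifiability of the hidden process}

\begin{theorem}\label{thm:id}
Let $(\phi,g,\tau)$ and $(\tilde\phi,\tilde g,\tilde\tau)$ be two models \eqref{eq:model}, of orders $p$ and $\tilde p$, that satisfy Conditions \textbf{A} and \textbf{B} and give the same law to the binary sequence. Suppose that $\phi$ satisfies Condition \textbf{C}, and that either $\tilde p\le p$ or $\tilde\phi$ also satisfies Condition \textbf{C}.
\begin{itemize}
\item[(i)] Then $p=\tilde p$ and $\phi=\tilde\phi$.
\item[(ii)] If $\phi$ satisfies Condition \textbf{D}, then $\tau=\tilde\tau$, and $g$ and $\tilde g$ have the same moments. In particular, $g=\tilde g$ almost everywhere if $\E e^{c|Y_0|}<\infty$ for some $c>0$.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec:proof1}.

\begin{remark}
The data appear to probe the distribution at one point only. They reveal all of it through an induction. By Proposition \ref{prop:expansion}, a suitable limit of linear combinations of future bits acts as a substitute for $X_0$ in expectations against past bits. Multiplying by the observed bit $A_0$ gives a substitute for $(X_0-\tau)_+$. Moved to the distant future, this yields a substitute for $X_0^2$, and so on. Each step could introduce a new unknown constant, but by \eqref{eq:H} the constant is always $f(\tau)$, which only fixes the scale.
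\end{remark}

\subsection{From identification to estimation}

Fix $p$, a constant $L$, and a compact set $\Phi$ of coefficient vectors that satisfy Condition \textbf{C}. Let $\mathcal M(\Phi,L)$ be the class of models \eqref{eq:model} with $\phi\in\Phi$ such that the variation of $g$ is at most $L$ and
\[
\E e^{|Y_0|/L}\le2,\qquad f(\tau)\ge1/L,\qquad \E\one_w\ge1/L\ \text{ for every pattern } w.
\]
Put $\pi_w(t)=\E[\one_wA_t]$ and $T=\lceil\log n\rceil$. For $1\le t\le T$, define
\[
\hat\pi_w(t)=\frac1{n-T-p+1}\sum_{i=p}^{n-T}\one\{(A_{i-p+1},\ldots,A_i)=w\}\,A_{i+t}.
\]
Choose a member of $\mathcal M(\Phi,L)$ that minimizes $\max_{w,\,t\le T}|\pi_w(t)-\hat\pi_w(t)|$, and let $\hat\phi_n$ be its coefficient vector. A minimizer exists by Lemma \ref{lem:compact}.

\begin{theorem}\label{thm:upper}
(i) There is $C=C(p,\Phi,L)$ such that, for all large $n$,
\[
\sup_{\mathcal M(\Phi,L)}\E|\hat\phi_n-\phi|\le n^{-1/2}\exp\big\{C(\log n)^{p/(p+1)}\big\}.
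\]
(ii) There are estimators such that $\hat\tau_n\to\tau$ and $\int|\hat g_n-g|\to0$ almost surely, under every member of $\mathcal M(\Phi,L)$ that satisfies Condition \textbf{D}.
\end{theorem}

For $p=1$ the extra factor in (i) has the right form.

\begin{theorem}\label{thm:lower}
Let $p=1$, $L\ge4$ and $\Phi=[a_1,a_2]$, where $0<a_1<a_2<1$ and $a_1\le0.01$. There are $c,C>0$ such that, for all large $n$,
\[
n^{-1/2}e^{c\sqrt{\log n}}\le\inf_{\hat a}\sup_{\mathcal M(\Phi,L)}\E|\hat a(A_1,\ldots,A_n)-a^*|\le n^{-1/2}e^{C\sqrt{\log n}}.
\]
The lower bound holds even if $\tau=0$ is known.
\end{theorem}

These theorems are proved in Sections \ref{sec:proof2} and \ref{sec:proof3}.

\begin{remark}
The sample autocorrelation of the hidden sequence is $\sqrt n$-consistent for unknown $g$. The arcsine estimator is $\sqrt n$-consistent for binary data with Gaussian $g$ and $\tau=0$. The loss in Theorem \ref{thm:lower} comes from having thresholding and an unknown $g$ together. The proof imitates a change $\delta$ in $a^*$, up to an error of order $8^{-K}\delta$, by a change in $g$ of size $e^{O(K^2)}\delta$.
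\end{remark}

\section{Examples}\label{sec:examples}

In all three examples $\tau=0$, so we leave the scale unnormalized.

\medskip\noindent(1) \emph{The Gaussian formula is inconsistent.} Let $p=1$, $0<a^*\le1/2$, and let $Y_i$ be uniform on $[-1,1]$. Then $\E(\mathrm{sign}\,X_1\mid X_0)=a^*X_0$ and $\E(|X_1|\mid X_0)=\{1+(a^*X_0)^2\}/2$. For $a^*=1/2$, consecutive signs therefore have correlation $5/18$. The arcsine estimator converges to $\sin(5\pi/36)\approx0.42$.

\medskip\noindent(2) \emph{Condition \textbf{B} cannot be dropped.} Let $p=1$, $|a^*|<1/3$ and $1\le|Y_i|\le2$. Then $|a^*X_{i-1}|<1$, so $A_i=\one\{Y_i>0\}$ and the data carry no information about $a^*$.

\medskip\noindent(3) \emph{Moving averages behave differently.} Let $X_i=Y_i+\theta Y_{i-1}$ with normal $Y_i$ and $0<\theta<1$. For $0<c<1$, put $\tilde Y_i=\mathrm{sign}(Y_i)|Y_i|^c$. Its density satisfies Condition \textbf{A} and is positive almost everywhere. The variables $X_i$ and $\tilde Y_i+\theta^c\tilde Y_{i-1}$ always have the same sign. Hence every lag-one correlation between $\theta/(1+\theta^2)$ and $1/2$ is compatible with the same binary law.

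\section{Discussion}\label{sec:discussion}

What one bit can reveal depends strongly on the form of the dependence. Under compound symmetry the correlation is not estimable even when the distributions are known \citep{WF}. For a first-order moving average it is estimable under normality and is not identified otherwise. For the autoregressions in Theorem \ref{thm:id}(ii), both the correlations and the moments of the noise are identified. In that setting, normality of the hidden variables can be checked from the binary data.

Several questions remain open. We do not know whether Conditions \textbf{C} and \textbf{D} are needed when $p\ge2$, or whether $g$ is identified when its moments do not determine it. We have no matching lower bound for $p\ge2$, and for $p=1$ our construction works only at small correlations. The constant in the exponent of Theorem \ref{thm:lower} is unknown, and we have not studied the cost of computing $\hat\phi_n$. It would also be interesting to add independent noise before thresholding. This gives a version of the model of \citet{WF} in which the common factor changes over time.

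\section{Technical details}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:id}}\label{sec:proof1}

Suppose that the generating function $\sum_{t\ge0}c(t)z^t$ of a sequence extends meromorphically to $\mathbb C$. For $\lambda\ne0$, define the \emph{$\lambda$-component} of $c$ as the sequence whose generating function is the principal part at $1/\lambda$. It equals $\lambda^t$ times a polynomial in $t$, and it does not change if finitely many terms of $c$ are changed.

By Proposition \ref{prop:expansion}(i), $\E[\psi Q_k(X_t)]$ equals the sum of its components over $\lambda\in\Lambda_k$, for every $t\ge0$. The remainder in part (ii) has a generating function that is analytic for $|z|<r^{-(K+1)}$. Letting $K$ grow gives
\begin{equation}\label{eq:component}
\lambda\text{-component of }\E[\psi h_m(X_t)]=\sum_{k:\,\lambda\in\Lambda_k}H_m^{(k)}(0)\times\big(\lambda\text{-component of }\E[\psi Q_k(X_t)]\big).
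\end{equation}

\medskip\noindent\emph{Part (i).} Call a root \emph{primitive} if it is not in $\bigcup_{k\ge2}\Lambda_k$. The primitive roots are exactly the elements of the semigroup $\Lambda=\bigcup_{k\ge1}\Lambda_k$ that are not products of two of its elements. They generate $\Lambda$, because any other root is a product of roots of strictly larger modulus.

Let $O$ be the set of $\lambda\ne1$ for which some $\pi_w$ has a nonzero $\lambda$-component. By \eqref{eq:component}, $O\subset\Lambda$. The sequence $\E(X_t\mid\mathcal F_0)$, $t\ge1-p$, is annihilated by $\chi_1(S)$. Hence
\[
\E(X_t\mid\mathcal F_0)=\sum_\lambda\sum_{i<m_\lambda}t^i\lambda^tW_{\lambda,i},
\]
where $m_\lambda$ is the multiplicity of the root $\lambda$. The coefficients $W_{\lambda,i}$ and the initial values $X_{1-p},\ldots,X_0$ are two coordinate systems on the solution space. So each $W_{\lambda,i}$ is a nonzero complex linear form in $X_{1-p},\ldots,X_0$.

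If $\lambda$ is primitive, \eqref{eq:component} shows that the $\lambda$-component of $\pi_w$ is
\[
f(\tau)\sum_{i<m_\lambda}t^i\lambda^t\,\E[\one_wW_{\lambda,i}].
\]
Apply Lemma \ref{lem:orthant} to the real or imaginary part of $W_{\lambda,m_\lambda-1}$. It gives a pattern $w$ for which the leading coefficient is nonzero. Thus $\lambda\in O$, and $m_\lambda-1$ is the largest degree that occurs in a $\lambda$-component.

It follows that $O$ generates $\Lambda$. The sequences $\pi_w$ therefore determine $\Lambda$, the primitive roots and their multiplicities. All $p$ roots of the first model are primitive, so they are exactly the primitive roots of the second. Under either hypothesis the second model has no further roots. This proves (i). Note that we used only the equalities $\pi_w(t)=\tilde\pi_w(t)$ for $t\ge1$.

\medskip\noindent\emph{Part (ii).} Put $Z_i=f(\tau)(X_i-\tau)$ and $\tilde Z_i=\tilde f(\tilde\tau)(\tilde X_i-\tilde\tau)$. Both are autoregressions with coefficients $\phi$, thresholded at $0$, and both marginal densities equal $1$ at $0$. In the rest of the proof, $h_m$, $H_m$ and $Q_k$ refer to $Z$ and the threshold $0$. A tilde denotes the corresponding object for $\tilde Z$. Let $\mu_k=\E Z_0^k/k!$.

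Let $\mathcal A$ be the set of functions of finitely many of $A_0,A_{-1},\ldots$. Write $h\sim\tilde h$ if
\[
\E[\psi h(Z_0)]=\tilde\E[\psi\tilde h(\tilde Z_0)]\qquad\text{for all }\psi\in\mathcal A.
\]
This relation is preserved by linear combinations, and $1\sim1$ by hypothesis. If $h\sim\tilde h$, then:
\begin{itemize}
\item[(a)] $hh_0\sim\tilde hh_0$, because $\psi A_0\in\mathcal A$;
\item[(b)] $\E[\psi h(Z_t)]=\tilde\E[\psi\tilde h(\tilde Z_t)]$ for all $t\ge0$ and $\psi\in\mathcal A$, by stationarity.
\end{itemize}
For a sequence $c$, let $[c]_k$ be the sum of its components over $\lambda\in\Lambda_k$, evaluated at $t=0$. By (i), this operation is the same in both models. Since the $\Lambda_k$ are disjoint, \eqref{eq:component} gives
\begin{equation}\label{eq:degree}
\big[\E\{\psi h_m(Z_t)\}\big]_k=H_m^{(k)}(0)\,\E[\psi Q_k(Z_0)].
\end{equation}

We prove by induction on $k$ that $Q_j\sim\tilde Q_j$ and $\mu_j=\tilde\mu_j$ for all $j\le k$. This is clear for $k=0$. Suppose it holds for $k$. The definition of the Appell polynomials gives
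\begin{equation}\label{eq:appell}
\frac{x^l}{l!}=\sum_{j=0}^l\mu_jQ_{l-j}(x),\qquad l\ge0.
\end{equation}
Hence $x^k\sim x^k$, and (a) gives $h_k\sim h_k$. Now use (b), and apply \eqref{eq:degree} in degree $k+1$. Since $H_k^{(k+1)}(0)=\tilde H_k^{(k+1)}(0)=1$, we obtain
\[
Q_{k+1}\sim\tilde Q_{k+1}.
\]
Equation \eqref{eq:appell} with $l=k+1$ then gives $x^{k+1}/(k+1)!-\mu_{k+1}\sim x^{k+1}/(k+1)!-\tilde\mu_{k+1}$. By (a),
\[
h_{k+1}-\mu_{k+1}h_0\ \sim\ h_{k+1}-\tilde\mu_{k+1}h_0.
\]
Use (b) with $\psi=A_0$, and apply \eqref{eq:degree} in degree $1$. By \eqref{eq:H},
\[
\{\E h_k(Z_0)-\mu_{k+1}\}\,\E[A_0Q_1(Z_0)]=\{\tilde\E h_k(\tilde Z_0)-\tilde\mu_{k+1}\}\,\tilde\E[A_0\tilde Q_1(\tilde Z_0)].
\]
The second factors agree because $Q_1\sim\tilde Q_1$, and they equal $\mathrm{cov}(A_0,Z_0)>0$. The expectations of $h_k$ agree because $h_k\sim h_k$. Thus $\mu_{k+1}=\tilde\mu_{k+1}$, which completes the induction.

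Since $f(\tau)^2=\mathrm{var}(Z_0)$ and $\tau=-\E Z_0/f(\tau)$, we conclude that $\tau=\tilde\tau$ and that $X_0$ and $\tilde X_0$ have the same moments. The $k$th cumulant of $X_0$ is that of $Y_0$ multiplied by $\sum_jb_j^k$. By Condition \textbf{D}, the centered variables $Y_0$ and $\tilde Y_0$ have the same cumulants, and hence the same moments. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof2}

Constants in this subsection depend only on $p$, $\Phi$ and $L$. For two members of the class, put $d_T=\max_{w,\,1\le t\le T}|\pi_w(t)-\tilde\pi_w(t)|$. We claim that there are $C_1$ and $C$ such that
\begin{equation}\label{eq:stability}
|\phi-\tilde\phi|\le e^{CK^p}\big(d_T+e^{-K^{p+1}}\big)\qquad\text{whenever }K\ge2,\ T\ge C_1K^p.
\end{equation}

Over $\Phi$, the moduli of the roots stay in a compact subset of $(0,1)$. Products of many roots are therefore uniformly far from the roots. By Condition \textbf{C} and compactness, there is $\epsilon_0>0$ with the following property. If $|\phi-\tilde\phi|\le\epsilon_0$, then every root of the first model is at distance at least $\epsilon_0$ from $0$, from $1$, and from $\bigcup_{k\ge2}(\Lambda_k\cup\tilde\Lambda_k)$.

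Consider first pairs with $|\phi-\tilde\phi|\ge\epsilon_0$. For some $T_0$, the distance $d_{T_0}$ is bounded away from zero over such pairs. Otherwise Lemma \ref{lem:compact} would give a limiting pair with $\phi\ne\tilde\phi$ and $\pi_w(t)=\tilde\pi_w(t)$ for all $w$ and $t\ge1$. This contradicts the proof of Theorem \ref{thm:id}(i). So \eqref{eq:stability} holds for these pairs.

Now let $|\phi-\tilde\phi|\le\epsilon_0$. As in Prony's method, we use an annihilating polynomial,
\[
\Xi(z)=\tilde\chi_1(z)\,(z-1)\prod_{k=2}^K\chi_k(z)\tilde\chi_k(z).
\]
Its degree is $O(K^p)$. The sum of the moduli of its zeros is bounded uniformly in $K$, and hence so is the sum of the moduli of its coefficients. We have $\E|Y_0|^{K+1}\le2L^{K+1}(K+1)!$. So there is $t_0=O(K^p)$ such that the remainder in Proposition \ref{prop:expansion}(ii), with $m=0$, is at most $e^{-K^{p+1}}$ for $t\ge t_0$ in both models.

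Put $c_w(t)=f(\tau)\E[\one_wX_t]$ for $t\ge1-p$. The operator $\Xi(S)$ annihilates every term with $k\le K$ in the expansion of $\tilde\pi_w$. In the expansion of $\pi_w$ it annihilates every such term except $c_w$. For $C_1$ large, it follows that
\[
|\Xi(S)c_w(t)|\le C\big(d_T+e^{-K^{p+1}}\big),\qquad t_0\le t<t_0+p.
\]

The sequence $c_w$ lies in the $p$-dimensional kernel of $\chi_1(S)$. In the coordinates given by the values at $1-p,\ldots,0$, the shift acts on this kernel as a companion matrix with eigenvalues $\lambda_j$. By Cramer's rule, $\|(S-z)^{-1}\|\le C$ on the kernel when $z=0$ or $z$ is a zero of $\Xi/\tilde\chi_1$. Applying $O(K^p)$ such inverses gives
\[
|\tilde\chi_1(S)c_w(1-p)|\le e^{CK^p}\big(d_T+e^{-K^{p+1}}\big).
\]
On the other hand,
\[
\tilde\chi_1(S)c_w(1-p)=(\tilde\chi_1-\chi_1)(S)c_w(1-p)=f(\tau)\,\E\Big[\one_w\sum_{j=1}^p(\phi_j-\tilde\phi_j)X_{1-j}\Big].
\]
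Lemma \ref{lem:orthant} now gives \eqref{eq:stability}.

Next consider the summands of $\hat\pi_w(t)$ with indices $i$ and $i+s$, where $s>t+p$. In the second summand, replace the variables $Y_j$ with $j\le i+t$ by independent copies. The result has the same law and is independent of the first summand. Each of the $p+1$ hidden variables involved changes by at most $Cr^{s-t-p}$ in $L^1$. Since $f\le L$, the summand changes with probability at most $Cr^{(s-t-p)/2}$. Summing the covariances gives $\mathrm{var}\{\hat\pi_w(t)\}\le CT/n$, and so
\[
\E\max_{w,\,t\le T}|\hat\pi_w(t)-\pi_w(t)|\le CTn^{-1/2}.
\]
The distance $d_T$ between the fitted and the true model is at most twice this maximum. Taking $K=\lceil(\log n)^{1/(p+1)}\rceil$ in \eqref{eq:stability} proves (i).

For (ii), enumerate all finite binary words. Choose a member of the class that minimizes $\sum_j2^{-j}e_j$, where $e_j$ is the absolute difference between the probability and the empirical frequency of the $j$th word. By the ergodic theorem, the criterion at the true model tends to zero almost surely. By Lemma \ref{lem:compact}, every limit point of the minimizers has the true binary law. Theorem \ref{thm:id}(ii) shows that it is the true model. \hfill$\qed$

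\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof3}

The upper bound is Theorem \ref{thm:upper}(i). For the lower bound, fix $a=a_1$ and $\epsilon=4a\le0.04$. Constants may depend on $a$. We perturb the model
\[
Z_i=aZ_{i-1}+Y_i,\qquad Y_i\text{ with density }g_0=\tfrac12\one_{[-1,1]},
\]
thresholded at $0$, and standardize at the end. The polynomial structure of this model was used by \citet{ABRS} to study persistence probabilities.

In this subsection $f$ is the stationary density of $Z$. It is supported in $[-3/2,3/2]$, is at most $1/2$, and equals $1/2$ on $[-1/2,1/2]$. It satisfies $2af'(y)=f((y+1)/a)-f((y-1)/a)$, and the two terms have disjoint supports. Hence $f$ is smooth and
\[
\sup|f^{(m)}|=D_m:=2^{-(m+1)}a^{-m(m+1)/2}.
\]

\medskip\noindent\emph{Step 1: comparing two binary laws.} We code the observations as signs $s\in\{+1,-1\}$, and let $I_s(x)=\one\{sx>0\}$. A \emph{series} is a real function on finite words of signs. Series are multiplied by the rule $(FG)(w)=\sum_{w=uv}F(u)G(v)$. A word is identified with its indicator series, and the empty word $\emptyset$ is the unit. Put
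\[
\|F\|=\sum_{k\ge0}3^k\max_{|w|=k}|F(w)|,
\]
so that $\|FG\|\le\|F\|\|G\|$.

Consider a Markov chain on $[-2,2]$ with transition operator $P$ and initial law $\ell$. Define $NF=PF-\ell(F)$ for bounded functions $F$. For $w=w_1\cdots w_k$, let
\[
M(w)=\ell(I_{w_1}PI_{w_2}\cdots PI_{w_k}),\qquad \Gamma(w)=\ell(I_{w_1}NI_{w_2}\cdots NI_{w_k}),
\]
where each operator acts on everything to its right. Set $M(\emptyset)=1$ and $\Gamma(\emptyset)=0$. Thus $M(w)$ is the probability that the signs begin with $w$, and the $\Gamma(w)$ are its Boolean cumulants \citep{SW}. Substituting $P=N+\ell$ and splitting at the last $\ell$ gives $M=1+M\Gamma$, that is, $M=(1-\Gamma)^{-1}$.

Suppose that two chains satisfy $\Gamma(s)=\tilde\Gamma(s)=1/2$ for both signs, and $|\Gamma(w)|,|\tilde\Gamma(w)|\le\epsilon^{|w|-1}$ for all $w$. We claim that the laws of their first $n$ signs satisfy
\begin{equation}\label{eq:KL}
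D_{KL}\le18\,n\,\|\Gamma-\tilde\Gamma\|^2.
\end{equation}
Indeed, the conditional probabilities $\rho_i=M(w_1\cdots w_i)/M(w_1\cdots w_{i-1})$ obey
\[
\rho_i=\frac12+\sum_{k=2}^i\frac{\Gamma(w_{i-k+1}\cdots w_i)}{\rho_{i-k+1}\cdots\rho_{i-1}}.
\]
Since $3\epsilon/(1-3\epsilon)<1/6$, induction gives $1/3\le\rho_i\le2/3$. Also $\sum_{k\ge2}(k-1)3^k\epsilon^{k-1}<1/2$, so
\[
|\rho_i-\tilde\rho_i|\le\|\Gamma-\tilde\Gamma\|+\tfrac12\max_{j<i}|\rho_j-\tilde\rho_j|.
\]
Hence $|\rho_i-\tilde\rho_i|\le2\|\Gamma-\tilde\Gamma\|$. Each conditional divergence is at most $\frac92(\rho_i-\tilde\rho_i)^2$, and the chain rule gives \eqref{eq:KL}.

From now on $P$, $N$, $M$ and $\Gamma$ refer to the uniform model, with $\ell$ its stationary law. As an operator on bounded functions on $[-2,2]$, $N$ has norm at most $3.5a$. For a word $v$ and a nonempty word $u$, define a function $\kappa_v$ and a signed density $\nu_u$ by
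\[
\kappa_\emptyset=1,\qquad\kappa_{sv}=N(I_s\kappa_v),\qquad\nu_s=fI_s,\qquad\int\nu_{us}F=\int\nu_u\,N(I_sF).
\]
Then $\int|\nu_u|\le\epsilon^{|u|-1}$. Let $\kappa$ be the series $v\mapsto\kappa_v(0)$. Let $\zeta$ be the series with $\zeta(s)=s$ on words of length one and $\zeta=0$ elsewhere.

\medskip\noindent\emph{Step 2: changing the correlation.} Since $P(I_sF)(y)=\frac s2\int_0^{s+ay}F$, we have
\[
\kappa_{sv}(y)=\frac s2\,\E\int_{s+aZ_0}^{s+ay}\kappa_v(x)\,dx,\qquad\Gamma(sv)=\frac s2\,\E\int_0^{s+aZ_0}\kappa_v(x)\,dx,
\]
where $Z_0=\sum_{j\ge0}a^jY_{-j}$. These formulas show that $\kappa_v$ is a polynomial in $y$. They extend analytically to complex $|a|<1/2$, and they give $|\kappa_v(y)|,|\Gamma(sv)|\le(2|a|)^{|v|}$ for complex $|y|\le2$. From $\kappa_{sv}'(y)=\frac{sa}2\kappa_v(s+ay)$ we also get, at our fixed $a$,
\begin{equation}\label{eq:kappa}
|\kappa_v^{(j)}(y)|\le\epsilon^{|v|}\qquad(j\ge0,\ |y|\le2).
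\end{equation}
Let $\Gamma_{a+\delta}$ belong to the stationary uniform model with coefficient $a+\delta$, and let a dot denote differentiation in $a$. Cauchy's estimate on the disc of radius $a$ about $a$ shows that, for $0<\delta\le a/2$,
\begin{equation}\label{eq:first}
|\Gamma_{a+\delta}(w)|\le\epsilon^{|w|-1},\qquad\|\Gamma_{a+\delta}-\Gamma-\delta\dot\Gamma\|\le C\delta^2.
\end{equation}

We next compute $\dot\Gamma$. Let $q_v(y)$ be the probability that the signs following the state $y$ begin with $v$. Splitting at the first $\ell$ shows that the series $v\mapsto q_v(0)$ equals $\kappa M$. For $|u|=k\ge0$, define
\[
V(u)=\tfrac12\,\E\Big[\one\{Z_1,\ldots,Z_k\text{ have signs }u\}\sum_{i\le k}a^{k-i}Z_i\Big].
\]
The sum inside the expectation is $\dot Z_{k+1}$.

To differentiate $M(w)$, keep the noise fixed and replace $Z_i(a)$ by $Z_i(a+\delta)$ for $i=1,2,\ldots$ in turn. Write $w=usv$, with $s$ in position $i$. The increment $Z_i(a+\delta)-Z_i(a)=\delta\dot Z_i+O(\delta^2)$ is $\mathcal F_{i-1}$-measurable, and both $\dot Z_i$ and the implied constant are bounded. Given $\mathcal F_{i-1}$, the variable $Z_i(a)$ has density $1/2$ near $0$. The $i$th replacement therefore changes the probability by $\delta V(u)\,s\,q_v(0)+o(\delta)$. This proves $\dot M=V\zeta\kappa M$. Since also $\dot M=M\dot\Gamma M$, we get
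\[
\dot\Gamma=R\zeta\kappa,\qquad R=(1-\Gamma)V.
\]

Two properties of $R$ are needed. First, put $(\sigma F)(u)=\sum_sF(su)$. Stationarity gives $\sigma M=M$ and $\sigma V=V$. Hence
\[
V=\sigma(MR)=(\sigma M)R+\sigma R=V+\sigma R,
\]
so $\sigma R=0$. Also $R(\emptyset)=V(\emptyset)=0$, because $\E Z_i=0$. Thus $R(sw)=s\,c_w$ for some numbers $c_w$.

Second, let $V_0$ be the part of $V$ that comes from the indices $i\le0$, so that $|V_0(u)|\le2a^{|u|}$. In the term with index $i\ge1$, split the first $i$ letters at the last $\ell$. This gives $V=V_0+MR_1$, where
\[
R_1(w)=\tfrac12\sum_{w=uv,\ u\ne\emptyset}a^{|v|}\int\nu_u(x)\,x\,q_v(x)\,dx.
\]
Hence $R=(1-\Gamma)V_0+R_1$, and $|R(w)|\le C\epsilon^{|w|}$. We have shown that
\begin{equation}\label{eq:target}
\dot\Gamma=\sum_wc_w\,\zeta w\zeta\kappa,\qquad|c_w|\le C\epsilon^{|w|}.
\end{equation}

\medskip\noindent\emph{Step 3: the singularities of $\nu_u$.} Put $\nu_u^\circ=\nu_u-f\int\nu_u$. Since $\ell$ is stationary,
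\[
\nu_{us}(y)=\tfrac12I_s(y)\int\nu_u^\circ(x)\,\one\{s(y-ax)\le1\}\,dx.
\]
Because $\int\nu_u^\circ=0$, this function vanishes unless $|y-s|\le2a$, and it is bounded by $\frac12\epsilon^{|u|-1}$. It is absolutely continuous on $\mathbb R$, with
\begin{equation}\label{eq:nu}
\nu_{us}'(y)=-\frac s{2a}\,\nu_u^\circ\Big(\frac{y-s}a\Big).
\end{equation}
Define points $y_w$ and numbers $J_w$ by
\[
y_\emptyset=0,\qquad y_{ws}=s+ay_w,\qquad J_\emptyset=\tfrac12,\qquad J_{ws}=-\tfrac s2\,a^{-|w|-1}J_w.
\]
Then $|J_w|=D_{|w|}$. The density $\nu_{s_0}=fI_{s_0}$ jumps by $s_0/2$ at $0$ and is constant on each side near $0$. Induction with \eqref{eq:nu} now gives two facts. For $|w|=k$,
\begin{equation}\label{eq:singular}
\nu_{s_0w}(y)-s_0J_w\frac{(y-y_w)_+^k}{k!}\quad\text{agrees almost everywhere with a smooth function on }\mathbb R,
\end{equation}
where $x_+^0=\one\{x>0\}$. Away from its one singular point,
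\begin{equation}\label{eq:nubound}
|\nu_u^{(m)}|\le(m+1)D_m\,\epsilon^{|u|-m-2}\qquad(m\ge0).
\end{equation}
For \eqref{eq:nubound}, the cases $|u|=1$ and $m=0$ have already been noted. The inductive step uses $D_m=\frac12a^{-m}D_{m-1}$ and $|\int\nu_u|\le\epsilon^{|u|-1}$.

Finally, $y_w=w_k+aw_{k-1}+\cdots+a^{k-1}w_1$. Comparing the first digit at which two such expansions differ gives
\begin{equation}\label{eq:separation}
|y_w-y_{\tilde w}|\ge a^{|w|}/2\qquad\text{for every word }\tilde w\ne w.
\end{equation}
So each word has its own singular point, and we can address it by a local change in the noise density.

\medskip\noindent\emph{Step 4: changing the noise.} Let $\eta(x)=2f(2x)$. This is a smooth function supported in $[-3/4,3/4]$, with $0\le\eta\le1$ and $\eta(0)=1$. Fix $K\ge1$ and $0<\omega\le a^K/2$. For $|w|=k\le K$, put
\[
\eta_w(x)=\eta\Big(\frac{x-y_w}\omega\Big),\qquad\Delta_w(e)=\frac{(-1)^{k+1}}{aJ_w}\,\eta_w^{(k+2)}(-e/a).
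\]
Then $\Delta_w$ is supported in $[-2a,2a]$, and $\int\Delta_w(e)\,de=\int e\Delta_w(e)\,de=0$.

Let $P_wF(x)=\int F(ax+e)\Delta_w(e)\,de$. Replace $g_0$ by $g_0+\delta\Delta_w$ and keep the initial law $\ell$ fixed. Then $N$ becomes $N+\delta P_w$. The derivative of $\Gamma$ at $\delta=0$ is the series $G_w$ whose value at a word is the sum of
\[
\int\nu_u\,P_w(I_s\kappa_v)
\]
over all ways of writing that word as $usv$ with $u\ne\emptyset$.

Substituting $e=-az$ gives $P_w(I_s\kappa_v)=(-1)^{k+1}J_w^{-1}\Psi^{(k+1)}$. Here $\Psi$ is the smooth function
\[
\Psi=s\kappa_v(0)\,\eta_w+\Psi_1,\qquad\Psi_1(x)=a\int I_s(x-z)\,\kappa_v'(a(x-z))\,\eta_w(z)\,dz.
\]
By \eqref{eq:kappa}, $|\Psi_1|\le\omega\epsilon^{|v|}$ on $[-2,2]$. The same bound holds for every derivative of $\Psi_1$ at points of $[-2,2]$ outside the support of $\eta_w$. Also $\int_{-2}^2|\Psi|\le6\omega\epsilon^{|v|}$.

Integrate by parts $k+1$ times. This shows that $\int\nu_uP_w(I_s\kappa_v)$ is $J_w^{-1}$ times the pairing of $\Psi$ with the $(k+1)$th distributional derivative of $\nu_u$. Write $u=s_0\tilde w$. By \eqref{eq:singular}, that derivative is the sum of a bounded function and, when $|\tilde w|\le k$, a term concentrated at $y_{\tilde w}$. The second term is $s_0J_{\tilde w}$ times the $(k-|\tilde w|)$th derivative of the point mass. Their contributions are as follows.
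\begin{itemize}
\item By \eqref{eq:nubound} and $D_{k+1}/D_k=a^{-k-1}/2$, the bounded function contributes at most $C^{k+1}\omega\epsilon^{|u|+|v|}$ in absolute value.
\item If $\tilde w\ne w$, then $y_{\tilde w}$ is outside the support of $\eta_w$ by \eqref{eq:separation}. Since $|J_{\tilde w}|\le|J_w|$, the concentrated term contributes at most $\omega\epsilon^{|v|}$ in absolute value.
\item If $\tilde w=w$, the concentrated term contributes $s_0\Psi(y_w)$. This differs from $s_0s\kappa_v(0)$ by at most $\omega\epsilon^{|v|}$.
\end{itemize}
In the last two cases $|u|\le k+1$, so those errors are also at most $C^{k+1}\omega\epsilon^{|u|+|v|}$. Summing over $|u|$ and $|v|$ with the weights $3^{|u|+|v|+1}$ gives
\begin{equation}\label{eq:basis}
\|G_w-\zeta w\zeta\kappa\|\le C^{k+1}\omega.
\end{equation}

\medskip\noindent\emph{Step 5: two models that cannot be distinguished.} Put $\Delta=\sum_{|w|\le K}c_w\Delta_w$ and $G=\sum_{|w|\le K}c_wG_w$. Take $\omega=e^{-C_2K}$ with $C_2$ large. Since $3\epsilon<1/8$, equations \eqref{eq:target} and \eqref{eq:basis}, together with the bounds $D_m$, give
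\[
\|G-\dot\Gamma\|\le C8^{-K},\qquad\sup|\Delta|+\sup|\Delta'|\le e^{C_3K^2}.
\]
Choose
\[
K=\Big\lfloor\sqrt{\log n/(8C_3)}\Big\rfloor,\qquad\delta=n^{-1/2}4^K.
\]
Then $e^{2C_3K^2}\le n^{1/4}$, and $\delta\Delta$ tends to zero uniformly together with its derivative. For large $n$, $g_0+\delta\Delta$ is therefore a density with mean zero.

Let $\tilde\Gamma$ belong to the chain with coefficient $a$, noise density $g_0+\delta\Delta$ and initial law $\ell$. Its operator $\tilde N$ has norm at most $3.5a+\delta\int|\Delta|\le\epsilon$. Hence $|\tilde\Gamma(w)|\le\epsilon^{|w|-1}$. Expanding the operator products to second order in $\delta$ gives
\[
\|\tilde\Gamma-\Gamma-\delta G\|\le C\delta^2e^{2C_3K^2}.
\]
Combining this with \eqref{eq:first}, we find
\[
\sqrt n\,\|\tilde\Gamma-\Gamma_{a+\delta}\|\le C\big(2^{-K}+n^{-1/4}16^K\big)\to0.
\]
Both initial laws are symmetric, so \eqref{eq:KL} applies. By Pinsker's inequality, the total variation distance between the two laws of $n$ signs tends to zero.

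The stationary law $\tilde\ell$ of the perturbed chain satisfies $\|\tilde\ell-\ell\|_1\le\epsilon\|\tilde\ell-\ell\|_1+\delta\int|\Delta|$, so $\|\tilde\ell-\ell\|_1\to0$. Changing the initial law changes the law of the whole path by no more than this. Thus the stationary models $(a+\delta,g_0)$ and $(a,g_0+\delta\Delta)$ give laws of $(A_1,\ldots,A_n)$ whose total variation distance is $o(1)$.

In both models $Z_0$ has mean zero and, for large $n$, standard deviation between $0.57$ and $0.58$. After standardization, $\tau=0$, the noise is bounded by $2$, and its density has variation less than $1$. The marginal density at $0$ and the probabilities of both signs exceed $1/4$. So both models belong to $\mathcal M(\Phi,L)$. By Le Cam's two-point argument \citep[Chapter 2]{Tsybakov}, the two risks of any estimator sum to at least $\delta\{1-o(1)\}$. Since $\delta=n^{-1/2}4^K$, the lower bound follows. \hfill$\qed$

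\appendix

\section{Notations and preliminaries}

For a random variable $U$ with all moments, define its Appell polynomials by the formal series $\sum_kQ_k^U(x)z^k=e^{zx}/\E e^{zU}$. Let $W$ have all moments and be independent of $U$, and let $F$ be a polynomial. Comparing coefficients gives
\begin{equation}\label{eq:appell2}
F(x)=\sum_k\E[F^{(k)}(U)]\,Q_k^U(x),\qquad\E\,Q_k^{U+W}(x+W)=Q_k^U(x).
\end{equation}
Note also that $\sup f\le\sup g$, and $\sup g$ is at most the variation of $g$.

\begin{lemma}\label{lem:orthant}
Suppose that $f\le L$ and every pattern has probability at least $1/L$. Then, for all $v\in\mathbb R^p$,
\[
\max_w\Big|\E\Big[\one_w\sum_{j=1}^pv_jX_{1-j}\Big]\Big|\ge\frac1{8L^3}\sum_j|v_j|.
\]
\end{lemma}

\begin{proof}
Take the pattern in which $A_{1-j}=1$ exactly when $v_j>0$. On this pattern, $\sum_jv_j(X_{1-j}-\tau)=\sum_j|v_j||X_{1-j}-\tau|$. On the opposite pattern the same holds with a minus sign. Since $\pr\{|X_0-\tau|\le1/(4L^2)\}\le1/(2L)$, the conditional mean of $|X_{1-j}-\tau|$ given any pattern is at least $1/(8L^2)$. The two conditional means of $\sum_jv_jX_{1-j}$ therefore differ by at least $\sum_j|v_j|/(4L^2)$. One of them is at least half of this in absolute value, and its pattern has probability at least $1/L$.
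\end{proof}

\begin{lemma}\label{lem:compact}
The class $\mathcal M(\Phi,L)$ is compact under convergence of $\phi$ and $\tau$ and $L^1$ convergence of $g$. The probability of every finite binary word is continuous on it.
\end{lemma}

\begin{proof}
Chebyshev's inequality and the bound on the pattern probabilities show that $\tau$ is bounded. By Helly's theorem and the uniform tail bound, every sequence of noise densities has a subsequence converging in $L^1$. The bounds on the variation and the exponential moment pass to the limit, and the first two moments converge. The coefficients $b_j$ decay geometrically, uniformly over $\Phi$, so the finite-dimensional laws of $X$ converge weakly. The limit has no mass at the threshold, so word probabilities converge. By \eqref{eq:fourier} below, the densities $f$ are uniformly Lipschitz. Hence $f(\tau)$ converges as well.
\end{proof}

\section{Proof of Proposition \ref{prop:expansion}}\label{app:prop}

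Write $X_t=U_t+W_t$, where $U_t=\sum_{j\ge t}b_j(Y_{t-j}-\E Y_0)$. Then $U_t$ is $\mathcal F_0$-measurable and $W_t$ is independent of $\mathcal F_0$. By \eqref{eq:appell2},
\begin{equation}\label{eq:forecast}
\E[\psi Q_k(X_t)]=\E[\psi Q_k^{U_t}(U_t)],\qquad t\ge0.
\end{equation}

For (i), note that $U_t=\sum_{j=1}^pc_j(t)(X_{1-j}-\E X_0)$, where each $c_j$ lies in the kernel of $\chi_1(S)$. The right side of \eqref{eq:forecast} is a fixed homogeneous polynomial of degree $k$ in $c_1(t),\ldots,c_p(t)$. The shift acts on the $k$th symmetric power of that kernel with characteristic polynomial $\chi_k$. The Cayley--Hamilton theorem gives (i).

For (ii), set $b_j=0$ for $j<0$. The vector $(b_j,\ldots,b_{j-p+1})$ is obtained from $(1,0,\ldots,0)$ by applying an invertible companion matrix $j$ times. Take $j=0,p,\ldots,(K+1)p$. This yields $K+2$ distinct indices below $p(K+2)$ at which $|b_j|\ge e^{-C(K+1)}$. Bounded variation gives $|\E e^{i\xi Y_0}|\le C/|\xi|$. For $t\ge p(K+2)$, it follows that
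\begin{equation}\label{eq:fourier}
|\E e^{i\xi X_0}|\le|\E e^{i\xi W_t}|\le\min\big\{1,\ e^{C(K+1)^2}|\xi|^{-K-2}\big\}.
\end{equation}
By Fourier inversion, $f$ and the density of $W_t$ have $K$ continuous derivatives, each bounded by $B=e^{C(K+1)^2}$ after enlarging $C$.

Put $H(s)=\E h_m(W_t+s)$. Its $(m+1)$th derivative is the density of $W_t$ at $\tau-s$, so $|H^{(K+1)}|\le B$. Moreover,
\[
\E[\psi h_m(X_t)]=\E[\psi H(U_t)],\qquad H_m^{(k)}(0)=\E H^{(k)}(U_t)\quad(k\le K).
\]
Let $\theta=(\E|U_t|^{K+1})^{1/(K+1)}$. Apply the first identity in \eqref{eq:appell2} to $x^k/k!$. For $1\le k\le K$, this gives
\[
\E|Q_k^{U_t}(U_t)|\le\frac{\theta^k}{k!}+\sum_{j=1}^k\frac{\theta^j}{j!}\,\E|Q_{k-j}^{U_t}(U_t)|.
\]
Since $1/3+e^{1/3}-1<1$, induction yields $\E|Q_k^{U_t}(U_t)|\le(3\theta)^k$.

Let $F$ be the Taylor polynomial of $H$ at $0$ of degree $K$. For $k\le K$,
\[
\E|H^{(k)}(U_t)-F^{(k)}(U_t)|\le\frac{B\theta^{K+1-k}}{(K+1-k)!}.
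\]
The expansion \eqref{eq:appell2} is exact for $F$. Using \eqref{eq:forecast}, the error in (ii) is therefore at most
\[
\frac{B\theta^{K+1}}{(K+1)!}+\sum_{k=0}^K\frac{B\theta^{K+1-k}}{(K+1-k)!}\,(3\theta)^k\le B(3\theta)^{K+1}.
\]
Finally, Minkowski's inequality gives $\theta\le Cr^t(\E|Y_0-\E Y_0|^{K+1})^{1/(K+1)}$ for any fixed $r\in(\max_j|\lambda_j|,1)$. All the constants have the stated uniformity. \hfill$\qed$

\begin{thebibliography}{99}

\bibitem[Alsmeyer et al.(2023)]{ABRS}
Alsmeyer, G., Bostan, A., Raschel, K. and Simon, T. (2023). Persistence for a class of order-one autoregressive processes and Mallows--Riordan polynomials. \emph{Advances in Applied Mathematics} \textbf{150}, 102555.

\bibitem[Avram and Taqqu(1987)]{AT}
Avram, F. and Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. \emph{Annals of Probability} \textbf{15}, 767--775.

\bibitem[Cheng and Chen(2026)]{CC}
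Cheng, Z. and Chen, S. (2026). Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

\bibitem[Dirksen et al.(2022)]{DMR}
Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. \emph{Annals of Statistics} \textbf{50}, 3538--3562.

\bibitem[Gr{\o}nneberg et al.(2020)]{GMF}
Gr{\o}nneberg, S., Moss, J. and Foldnes, N. (2020). Partial identification of latent correlations with binary data. \emph{Psychometrika} \textbf{85}, 1028--1051.

\bibitem[Ho and Hsing(1996)]{HH}
Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. \emph{Annals of Statistics} \textbf{24}, 992--1024.

\bibitem[Hu and Shum(2012)]{HS}
Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} \textbf{171}, 32--44.

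\bibitem[Kedem(1980)]{Kedem}
Kedem, B. (1980). Estimation of the parameters in stationary autoregressive processes after hard limiting. \emph{Journal of the American Statistical Association} \textbf{75}, 146--153.

\bibitem[Speicher and Woroudi(1997)]{SW}
Speicher, R. and Woroudi, R. (1997). Boolean convolution. In \emph{Free Probability Theory}, Fields Institute Communications \textbf{12}, 267--279.

\bibitem[Surgailis(1982)]{Surgailis}
Surgailis, D. (1982). Zones of attraction of self-similar multiple integrals. \emph{Lithuanian Mathematical Journal} \textbf{22}, 327--340.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Van Vleck and Middleton(1966)]{VM}
Van Vleck, J. H. and Middleton, D. (1966). The spectrum of clipped noise. \emph{Proceedings of the IEEE} \textbf{54}, 2--19.

\bibitem[Wang et al.(2006)]{WYZ}
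Wang, L. Y., Yin, G. G. and Zhang, J.-F. (2006). Joint identification of plant rational models and noise distribution functions using binary-valued observations. \emph{Automatica} \textbf{42}, 535--547.

\bibitem[Weng and Feng(2017)]{WF}
Weng, H. and Feng, Y. (2017). On the estimation of correlation in a binary sequence model. arXiv:1712.09694.

\end{thebibliography}

\end{document}
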